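\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mbf}{\mathbf}
\newcommand{\mcl}{\mathcal}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Polynomial-Time Codes for Multicast with Arbitrarily Correlated Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multicast of correlated discrete memoryless sources, held at different nodes of a network, to clients that want all of them. The optimal link rates are known, but the codes known to attain them for general correlations are decoded by exhaustive search. We construct deterministic codes that come within $\epsilon$ of these rates with error probability $\delta$. The block length and all running times are polynomial in the size of the network, the number of bits in a source symbol, $1/\epsilon$ and $\log(1/\delta)$. We assume that a client can evaluate conditional probabilities of the source law, as it can when the law is given by a table. We give 1) rateless source encoders that depend on neither the source law nor the transfer matrices, and can be decoded near the cut-set bound after mixing by any linear network code, and 2) a deterministic local rule for the nodes of a directed acyclic graph under which every client that satisfies the cut-set bound decodes. In particular, the minimum cost of multisource multicast can be approached by an explicit and efficient scheme.
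\end{abstract}

\section{Introduction}

In the multisource multicast problem, several nodes observe correlated data, and each of several clients must reproduce all of it. Relay nodes combine what they receive, so a client sees mixtures of the compressed streams. The following example shows why this makes decoding difficult.

Three sensors are monitored for $n$ time slots. In each slot exactly one of them fires, chosen uniformly and independently. Sensor $i$ compresses its own record into a bit stream $v_i$. Three clients each hear a different pair of streams, and a fourth hears only $v_1+v_2$ and $v_2+v_3$. The joint entropy is $n\log 3$, and random coding shows that streams of length about $\frac n2\log 3$ serve all four clients. At this length the first three clients force every stream to be essentially incompressible. The fourth has two equations in three such streams. It cannot isolate a stream by linear algebra, so it has nothing to pass to a Slepian--Wolf decoder. It must undo the mixing and the compression together.

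Ho \emph{et al.}~\cite{Ho} showed that random linear network coding attains the cut-set bound for arbitrary correlations (see also Han~\cite{Han}). Their decoders search over all source sequences. Ramamoorthy~\cite{Ram} and Milosavljevic \emph{et al.}~\cite{MPRGR} gave algorithms for the link rates of minimum cost. The latter paper also constructs an explicit code, but only for linearly correlated sources. The natural way to handle other sources is to run a Slepian--Wolf code and a network code separately. Ramamoorthy \emph{et al.}~\cite{RJCE} showed that this already fails for three sources and two clients.

Efficient schemes have been studied for one source with side information at the clients~\cite{ABCL}, through monotone chain polar codes~\cite{AriSW,SMT}, and through common information~\cite{SCM}. Salamatian \emph{et al.}~\cite{SCM} record the general problem as open. A random inner code concatenated with an outer code is decodable in time polynomial in $n$, but exponential in the number of sources and in $1/\epsilon$. For the related compound multiple access channel, the polar codes of~\cite{WS} multiply the block length once for each additional receiver.

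Our results hold for every finite-alphabet memoryless source whose conditional probabilities the client can evaluate. They are as follows.
\begin{itemize}
\item We give explicit source encoders that work with \emph{every} source law and \emph{every} linear network code of given dimensions over a given field. A client decodes as soon as the cut-set inequalities hold with slack $\epsilon$. The block length and the running time are polynomial in the number of sources and in $1/\epsilon$, and do not depend on the number of clients (Theorem~\ref{th:one}).
\item For directed acyclic graphs we give a deterministic scheme that attains any achievable rate vector to within $\epsilon$ per link, in polynomial time (Theorem~\ref{th:two}). A node needs only size parameters, its own index, and the labels and rates of its links. Applied to rates of minimum cost, this supplies the transmission scheme for the case left open in~\cite{MPRGR}.
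\end{itemize}

We use source polarization~\cite{Ari} and the staircase arrangement of polar blocks due to Hassani and Urbanke~\cite{HU}. Staggering the sources is related to source splitting~\cite{RU} and to spatial coupling~\cite{YPN}. Our algebraic tool is the folded Wronskian, as used for subspace designs by Guruswami and Kopparty~\cite{GK}; subspace designs have also been used to derandomize matching~\cite{CGGRT}. Deterministic distributed network codes, of high complexity in general, appear in~\cite{HJVX}.

The main new step is in the decoder, which lets each source advance at its own pace. If all the sources are blocked, we sum a rank inequality over their current positions. The ranks telescope to the capacity of a cut, and the numbers of unknown symbols sum to a conditional entropy. A blocked decoder thus exhibits a cut that is violated or nearly tight.

\section{System Model and Preliminaries}

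Logarithms are to base $2$, and $[l]=\{1,\ldots,l\}$. The network is a directed acyclic graph $G=(\mcl V,\mcl E)$ with source nodes $m_1,\ldots,m_l$. A client $t$ is a sink that is not a source node. Let $(X_1,\ldots,X_l,Y)$ have law $P$, where $X_i\in\{0,1\}^b$ and $Y$ takes finitely many values. From $n$ independent samples, node $m_i$ observes $X_i^n$ and the client observes its side information $Y^n$. The variable $Y$ may be constant, and may differ between clients. Put $L=lb$ and
\begin{align}
g(\mcl S)=H(X_{\mcl S}\mid X_{\mcl S^c},Y),\qquad \mcl S\subseteq[l].
\end{align}
The function $g$ is nondecreasing and at most $L$.

Let $R_e$ be the rate of link $e$ in bits per sample, and let $\Delta^+\mcl W$ be the set of links leaving $\mcl W$. It is known~\cite{Ho,Han} that $(R_e)$ is asymptotically achievable exactly when every client $t$ satisfies
\begin{align}
\sum_{e\in\Delta^+\mcl W}R_e\ \ge\ g(\{i:m_i\in\mcl W\}),\quad\forall\,\mcl W\subseteq\mcl V\setminus\{t\}.\label{eq:cut}
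\end{align}
The minimum cost problem is to minimize $\sum_e\alpha_eR_e$, with $\alpha_e\ge0$, subject to \eqref{eq:cut} and to capacities $R_e\le c_e$.

We list the $L$ bits of $(X_1,\ldots,X_l)$ as $X^{(1)},\ldots,X^{(L)}$ and call them \emph{strands}. Strand $j$ belongs to node $m_{i(j)}$. For $J\subseteq[L]$, we write $X^{(J)}$ for the strands in $J$.

\begin{definition}
An \emph{oracle} for $P$ takes $j$, $J$ and values $(x^{(J)},y)$. It returns the rational number $\Pr[X^{(j)}=1\mid x^{(J)},y]$, or reports that the condition has probability zero.
\end{definition}

If $P$ is given as a list of outcomes with rational probabilities, the oracle runs in time polynomial in the length of the list. Only decoders use the oracle.

\subsection{Linear Network Model}

A \emph{linear network} of width $w$ over $\F_q$, as seen by one client, is a list of matrices $\mbf M_1,\ldots,\mbf M_l$ with $w$ columns each. In one use of the network, node $m_i$ injects $\mbf v_i\in\F_q^w$ and the client receives $\sum_i\mbf M_i\mbf v_i$. The matrices are the same in every use, and the client knows them. Every scalar or vector linear network code has this form. Define
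\begin{align}
\rho(\mcl S)=\rank[\mbf M_i:i\in\mcl S]\cdot\log q .
\end{align}
Given $X^n_{\mcl S^c}$, the output of $T$ uses takes at most $2^{T\rho(\mcl S)}$ values. By Fano's inequality, any code with error probability $\delta$ therefore satisfies
\begin{align}
T\rho(\mcl S)\ge n\,(g(\mcl S)-\delta L)-1,\quad\forall\,\mcl S\subseteq[l].\label{eq:converse}
\end{align}

\subsection{Source Polarization}

Let $X$ be a bit and $V$ a finite random variable. Put $p(v)=\Pr[X=1\mid V=v]$ and
\[
Z(X|V)=\mathbb E\big[2\sqrt{p(V)(1-p(V))}\,\big].
\]
Then $\mathbb E\min\{p(V),1-p(V)\}\le Z(X|V)$ and $Z(X|V)^2\le H(X|V)$.

Let $N=4^m$ with $m\ge1$. Take $N$ independent copies of $(X,V)$, and let $U^N$ be the polar transform of $X^N$~\cite{Ari}. This is a fixed invertible linear map over $\F_2$. The posterior of $U_\kappa$ given $(U^{\kappa-1},V^N)$ is computed from the $N$ numbers $p(V_1),\ldots,p(V_N)$ by the successive cancellation recursion. The quantities in that recursion are ratios of multilinear forms in these numbers, so exact computation takes polynomial time.

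Put $\theta=2^{-\lceil N^{1/20}\rceil}<1/2$. Call the index $\kappa$ \emph{reliable} for $(X,V)$ if $Z(U_\kappa|U^{\kappa-1},V^N)\le\theta^2$. The next lemma is known in substance~\cite{GX,HAU}. We prove it because we need constants that do not depend on the law.

\begin{lemma}\label{lm:polar}
There are absolute constants $c_0,c_1>0$ such that, with $\eta=c_0N^{-c_1}$, at most $N(H(X|V)+\eta)$ indices are unreliable.
\end{lemma}
\begin{proof}
For a uniform index, the parameter in question is the last term of a process $Z_0=Z(X|V),Z_1,\ldots,Z_{2m}$. Each step applies the plus or the minus transform with probability $1/2$, and preserves the mean conditional entropy~\cite{Ari}. From the value $z$, the two outcomes satisfy
\begin{align}
z^+=z^2,\qquad z\sqrt{2-z^2}\le z^-\le 2z-z^2 .\label{eq:z}
\end{align}
The bounds on $z^-$ hold because $z^-=\mathbb E\sqrt{\zeta_1^2+\zeta_2^2-\zeta_1^2\zeta_2^2}$ for independent $\zeta_1,\zeta_2\in[0,1]$ of mean $z$, and the integrand is convex in each variable.

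Let $\phi(z)=\sqrt{z(1-z)}$. By \eqref{eq:z}, $1-z^-\le(1-z^2)^2/(1+z)$. Hence
\[
\frac{\phi(z^+)+\phi(z^-)}2\le\phi(z)\,\frac{\sqrt{z(1+z)}+\sqrt{(2-z)(1-z^2)}}2 .
\]
The two radicands sum to $2-z^2+z^3$, so the last fraction is below $1$ on $(0,1)$. It equals $1/\sqrt2$ at both ends. Its maximum $\lambda$ on $[0,1]$ is therefore below $1$.

Put $\beta=\lambda^m$. We may assume $\beta<1/2$, by taking $c_0$ large. Since $\mathbb E\phi(Z_m)\le\beta/2$, we have $\Pr[\beta<Z_m<1-\beta]\le\sqrt\beta$. Since $\mathbb EZ_m^2\le H(X|V)$, we have $\Pr[Z_m\ge1-\beta]\le H(X|V)+2\beta$.

Now condition on a value $Z_m\le\beta$. By \eqref{eq:z} the process is a supermartingale, so it exceeds $1/32$ at some time from $m$ on with probability at most $32\beta$. While it is at most $1/32$, the quantity $\Lambda=\log(1/Z)$ is at least $5$. A plus step doubles $\Lambda$, and a minus step leaves it at least $4\Lambda/5$. So each step multiplies the mean of $1/\Lambda$ by at most $7/8$. By Markov's inequality, the process stays at most $1/32$ and ends above $\theta^2$ with probability at most $4N^{1/20}(7/8)^m\le4(0.94)^m$. Summing the four bounds proves the lemma.
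\end{proof}

\subsection{Folded Wronskians}

\begin{lemma}[see \cite{GK}]\label{lm:wr}
Let $P_1,\ldots,P_d$ be linearly independent polynomials over a finite field, and let $\gamma\neq0$ have multiplicative order larger than their degrees. Then $\det[P_a(\gamma^{c}x)]_{1\le a\le d,\,0\le c<d}$ is a nonzero polynomial.
\end{lemma}
\begin{proof}
After a change of basis the polynomials are monic of distinct degrees $d_a$. The coefficient of $x^{\sum d_a}$ is then a Vandermonde determinant in the distinct elements $\gamma^{d_a}$.
\end{proof}

\section{Code Construction for the Source Nodes}\label{sec:enc}

The construction has one free parameter $N=4^m$, which is chosen in the proof of Theorem~\ref{th:one}. Let $Q$ be the least power of $q$ that exceeds $LN(N^2+w)$, and let $\gamma$ generate $\F_Q^*$. Both can be found by search. Put
\begin{align}
B=\lfloor N\log Q\rfloor,\quad n=BN^5,\quad C=N^3+3LN^2 .
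\end{align}
A \emph{packet} is an element of $\F_Q^N$. We identify strings of $B$ bits with distinct packets, for instance by change of radix.

\emph{1) Polarization.} Arrange the $n$ samples in $B$ layers. A layer has $N^2$ rows, indexed by $(a,r)\in\{0,\ldots,N-1\}^2$. A row has positions $1,\ldots,N^3$, divided into consecutive blocks of length $N$. The arrangement is the same for all strands. Apply the polar transform to every block of every strand.

\emph{2) Staggering.} Strand $j$ is read out in columns $\tau=1,\ldots,C$. Column $\tau$ has one \emph{data packet} for each row $(a,r)$. It consists of the $B$ transformed bits, one from each layer, at position
\begin{align}
\tau-r-2Nja \label{eq:pos}
\end{align}
of that row. If this position is outside $[N^3]$, the packet is zero. As $0\le r+2Nja\le3LN^2$, every transformed bit lies in exactly one column.

\emph{3) Parity.} Append $w$ parity packets to each column of each strand, using a systematic Reed--Solomon code of length $N^2+w$ and dimension $N^2$ in each of the $N$ coordinates. A nonzero codeword then has more than $w$ nonzero packets.

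\emph{4) Transmission.} Over all strands, a column has $L(N^2+w)$ packets. Label them $\pi=0,1,\ldots$, in the same way in every column. Write the content of packet $\pi$ in column $\tau$ as $(p_{\pi,u}(\tau))_{0\le u<N}$. Define
\[
\xi_{\pi,u}=\gamma^{\pi N+u},\qquad \mbf d_\pi=(1,\xi_{\pi,0},\ldots,\xi_{\pi,0}^{w-1})^{\mathsf T}.
\]
The points $\xi_{\pi,u}$ are distinct, and any $w$ of the vectors $\mbf d_\pi$ span $\F_Q^w$. In round $\sigma=0,1,2,\ldots$, node $m_i$ sends, for $\tau=1,\ldots,C$ in turn, the vector
\begin{align}
\mbf v_i(\tau,\sigma)=\sum_{\pi}\mbf d_\pi\sum_{u=0}^{N-1}p_{\pi,u}(\tau)\,\xi_{\pi,u}^{\sigma},\label{eq:send}
\end{align}
where $\pi$ ranges over the packets of the strands of $m_i$.

A vector in $\F_Q^w$ is sent in $\log_qQ$ uses of the network, by expanding it in a basis of $\F_Q$ over $\F_q$. So after $T$ uses the client knows
\begin{align}
\sum_i\mbf M_i\mbf v_i(\tau,\sigma),\qquad \tau\in[C],\quad0\le\sigma<s,\label{eq:recv}
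\end{align}
where $s=\lfloor T/(C\log_qQ)\rfloor$. The ranks of the matrices are the same over $\F_Q$ as over $\F_q$.

\section{Decoding in the Single Client Case}

\subsection{The Decoding Algorithm}

The decoder keeps counters $f_1,\ldots,f_L$, initially zero. It has decoded columns $1,\ldots,f_j$ of strand $j$. Let $\mcl U=\{j:f_j<C\}$ be the set of unfinished strands. For $j\in\mcl U$ and $0\le a<N$, put $y_j(a)=f_j-2Nja$ and
\[
J(j,a)=\mcl U^c\cup\{j'\in\mcl U:\ y_{j'}(a)\ge y_j(a)+N\}.
\]
By \eqref{eq:pos}, the next position of strand $j$ in row $(a,r)$ is $y_j(a)+1-r$, and all earlier positions are decoded. Each strand in $J(j,a)$ is finished, or is decoded at least $N-1$ positions beyond this one. So its entire block at this position is known.

The decoder repeats the following steps.

\emph{Step 1 (predict).} For each $j\in\mcl U$ and each row $(a,r)$, consider the data packet in column $f_j+1$. If its position is out of range, it is zero. Otherwise compute the posterior of each of its $B$ bits. Condition on the earlier transformed bits of the same block of strand $j$, and on the values of $X^{(J(j,a))}$ and $Y$ on that block. If each of the $B$ bits has a value of posterior at most $\theta$, set each bit to its other value. If not, mark the packet as \emph{erased}.

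\emph{Step 2 (solve).} For each $\tau\in[C]$, put
\[
\mcl A_\tau=\{j:f_j=\tau-1\},\qquad\mcl B_\tau=\{j:f_j<\tau-1\}.
\]
If $\mcl A_\tau\neq\emptyset$, take the equations \eqref{eq:recv} of column $\tau$. Subtract the contributions of the strands with $f_j\ge\tau$, which are known. Remove those of $\mcl B_\tau$ by working modulo the span of the columns of $\mbf M_{i(j)}$, $j\in\mcl B_\tau$. Add the Reed--Solomon checks of the strands in $\mcl A_\tau$. The result is a linear system over $\F_Q$. Its unknowns are the erased packets and the parity packets of these strands.

\emph{Step 3 (advance or stop).} Suppose that, for some $\tau$, some $j\in\mcl A_\tau$ has the same packets in every solution. Record these packets for one such $j$, increase $f_j$ by one, and return to Step~1. Otherwise stop. On stopping, ask the oracle for the law of each sample of each strand in $\mcl U$, given the same sample of $X^{(\mcl U^c)}$ and $Y$. If all these laws are degenerate, fill in the values and output the result. If not, declare failure.

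The decoder also declares failure if it meets an inconsistency, such as an unsolvable system or a condition of probability zero. It makes at most $LC+1$ iterations, each of polynomial cost.

\subsection{Counting the Erasures}

Fix a block of samples, an index $\kappa\in[N]$, a strand $j$ and a set $J\subseteq[L]\setminus\{j\}$. Consider the posterior of transformed bit $\kappa$ of strand $j$, given the earlier transformed bits and $(X^{(J)},Y)$ on that block. Define two bad events:
\begin{enumerate}
\item[(a)] the true value has posterior at most $\theta$;
\item[(b)] $\kappa$ is reliable for $(X^{(j)},(X^{(J)},Y))$, and both values have posterior above $\theta$.
\end{enumerate}
Event (a) has probability at most $\theta$, since at most one value can have so small a posterior. Event (b) has probability at most $\theta^2/\theta$ by Markov's inequality. Let $\mcl G$ be the set of realizations of positive probability for which no bad event occurs, for any choice of block, $\kappa$, $j$ and $J$. Then
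\begin{align}
\Pr[\mcl G]\ge1-2nL2^L\theta .\label{eq:good}
\end{align}
The set $\mcl G$ does not depend on the matrices $\mbf M_i$ or on $T$. It covers every $J$, so it does not matter that the decoder chooses its sets $J$ adaptively.

\begin{lemma}\label{lm:count}
On $\mcl G$ the decoder meets no inconsistency, and every value it predicts, records or outputs is correct. In every iteration, the number of erased packets is at most
\begin{align}
N^2\big(H(X^{(\mcl U)}\mid X^{(\mcl U^c)},Y)+L\eta\big)+L^3N .\label{eq:count}
\end{align}
\end{lemma}
\begin{proof}
Suppose that the columns recorded so far are correct. Since (a) does not occur, the predictions are correct. The true packets then solve each system in Step~2, so the next recorded column is correct. Values filled in at the end are correct because the realization has positive probability.

Fix $j\in\mcl U$ and $a$. As $r$ varies, the positions $y_j(a)+1-r$ run through all residues modulo $N$, while $J(j,a)$ stays the same. Since (b) does not occur, only packets at unreliable indices are erased. By Lemma~\ref{lm:polar}, strand $j$ has at most
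\begin{align}
N\big(H(X^{(j)}\mid X^{(J(j,a))},Y)+\eta\big)\label{eq:row}
\end{align}
erasures in the rows $(a,\cdot)$.

Call $a$ \emph{tied} if $|y_j(a)-y_{j'}(a)|<N$ for some distinct $j,j'\in\mcl U$. This difference is an affine function of $a$ whose slope is at least $2N$ in absolute value. So each pair causes at most one tie, and at most $L^2$ values of $a$ are tied. Their rows hold at most $L^3N$ of the packets under consideration.

If $a$ is not tied, order $\mcl U$ by decreasing $y_j(a)$. Then $J(j,a)$ consists of $\mcl U^c$ and the predecessors of $j$. By the chain rule, the entropies in \eqref{eq:row} sum over $j\in\mcl U$ to $H(X^{(\mcl U)}\mid X^{(\mcl U^c)},Y)$. Summing over $a$ gives \eqref{eq:count}.
\end{proof}

\subsection{Progress of the Decoder}

The next lemma shows that a pattern of packets that is invisible to the client must be large, whatever the transfer matrices are.

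\begin{lemma}\label{lm:kernel}
Let $I$ be a set of packet labels. For $\pi\in I$, let $(p_{\pi,u})_u$ be a nonzero packet and $\mbf h_\pi$ a vector over $\F_Q$. Let $\nu$ be the dimension of the span of the $\mbf h_\pi$. If
\[
\sum_{\pi\in I}\mbf h_\pi\sum_{u}p_{\pi,u}\,\xi_{\pi,u}^\sigma=\mbf 0\qquad\text{for }0\le\sigma<s,
\]
then $\nu s\le|I|(N+\nu)$.
\end{lemma}
\begin{proof}
Assume $\nu\ge1$, and choose coordinates in which the $\mbf h_\pi$ span $\F_Q^\nu$. Consider the vector of rational functions
\[
\mbf F(x)=\sum_{\pi\in I}\mbf h_\pi\sum_u\frac{p_{\pi,u}}{x-\xi_{\pi,u}} .
\]
The sums in the hypothesis are the coefficients of $x^{-\sigma-1}$ in the expansion of $\mbf F$ at infinity. So each component $F_a$ has degree less than $-s$, where the degree is that of the numerator minus that of the denominator.

The components are linearly independent over $\F_Q$. Indeed, a functional that annihilates $\mbf F$ annihilates each residue $p_{\pi,u}\mbf h_\pi$, and hence each $\mbf h_\pi$. Over the common denominator $\prod(x-\xi_{\pi,u})$, the numerators have degree less than $N|I|\le Q-1$. By Lemma~\ref{lm:wr},
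\[
W(x)=\det[F_a(\gamma^cx)]_{1\le a\le\nu,\,0\le c<\nu}
\]
is nonzero. Its degree is less than $-\nu s$. So it has more than $\nu s$ finite poles, counted with multiplicity.

On the other hand, the entries of this matrix have only simple poles. Packet $\pi$ contributes poles only in the set
\[
\Omega_\pi=\{\gamma^{\pi N+u}:-\nu<u<N\}.
\]
At a point $x_0$, every column of the residue matrix lies in the span of the $\mbf h_\pi$ with $x_0\in\Omega_\pi$. After a constant change of basis, the number of rows with a pole at $x_0$ is at most the number of such $\pi$. That number therefore bounds the order of the pole of $W$ at $x_0$. In total $W$ has at most $\sum_\pi|\Omega_\pi|\le|I|(N+\nu)$ finite poles.
\end{proof}

\begin{theorem}\label{th:one}
Let $q$ be a prime power, let $l,b,w\ge1$, and let $\epsilon,\delta\in(0,1)$. One can choose $N$, from these parameters alone, so that
\[
1/\epsilon\le n\le\mathrm{poly}\big(l,b,w,\log q,1/\epsilon,\log(1/\delta)\big)
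\]
and the following holds. For every law $P$ there is a set $\mcl G$ of realizations, of probability at least $1-\delta$, such that for every realization in $\mcl G$, every linear network of width $w$ over $\F_q$ and every number $T$ of uses:
\begin{enumerate}
\item the decoder outputs $X_1^n,\ldots,X_l^n$ or declares failure;
\item it does not declare failure if
\begin{align}
T\rho(\mcl S)\ge n\,(g(\mcl S)+\epsilon)\quad\text{whenever }g(\mcl S)>0.\label{eq:main}
\end{align}
\end{enumerate}
The encoders and the decoder are deterministic, and the decoder uses an oracle for $P$. Their running times are polynomial in $n$, $T$, $q$, the size of the matrices and the length of the oracle's answers.
\end{theorem}
\begin{proof}
Part 1 follows from Lemma~\ref{lm:count}. For part 2, suppose that the decoder stops with $\mcl U\ne\emptyset$. Put $\mcl S=\{i(j):j\in\mcl U\}$. By the chain rule,
\begin{align}
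H(X^{(\mcl U)}\mid X^{(\mcl U^c)},Y)\le g(\mcl S).\label{eq:US}
\end{align}
If $g(\mcl S)=0$, the laws in Step~3 are degenerate and the decoder succeeds. It remains to show that $T\rho(\mcl S)<n(g(\mcl S)+\epsilon)$, since then \eqref{eq:main} forces $g(\mcl S)=0$.

Consider the last iteration and a column $\tau$ with $\mcl A_\tau\ne\emptyset$. No strand of $\mcl A_\tau$ is determined. So for each $j\in\mcl A_\tau$, the solutions of the homogeneous system that vanish on strand $j$ form a proper subspace of all its solutions. A vector space over $\F_Q$ is not a union of $L<Q$ proper subspaces. Hence some homogeneous solution is nonzero on every strand of $\mcl A_\tau$.

Let $I$ be the set of nonzero packets of this solution. If $e_\tau$ packets are erased in column $\tau$, then $|I|\le e_\tau+w|\mcl A_\tau|$. For $\pi\in I$ in strand $j$, let $\mbf h_\pi$ be the image of $\mbf M_{i(j)}\mbf d_\pi$ in the quotient space of Step~2. By the Reed--Solomon checks, $I$ contains more than $w$ packets of each strand in $\mcl A_\tau$, and their vectors $\mbf d_\pi$ span $\F_Q^w$. So the $\mbf h_\pi$ span a space of dimension
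\begin{align*}
\nu_\tau={}&\rank[\mbf M_{i(j)}:j\in\mcl A_\tau\cup\mcl B_\tau]\\
&-\rank[\mbf M_{i(j)}:j\in\mcl B_\tau]\ \le\ Lw .
\end{align*}
Lemma~\ref{lm:kernel} gives
\begin{align}
\nu_\tau s\le(e_\tau+w|\mcl A_\tau|)(N+Lw).\label{eq:col}
\end{align}

Since $\mcl B_{\tau+1}=\mcl A_\tau\cup\mcl B_\tau$, the numbers $\nu_\tau$ telescope to $\nu=\rho(\mcl S)/\log q\le Lw$. Put $e=\sum_\tau e_\tau$. Summing \eqref{eq:col} and adding $\nu$ gives
\[
\nu(s+1)\le(e+2Lw)(N+Lw).
\]
We also have $T<(s+1)C\log_qQ$ and $n\ge(N-1)N^5\log Q$. Together with \eqref{eq:count} and \eqref{eq:US}, these yield
\begin{align}
\frac{T\rho(\mcl S)}n
&\le\Big(g(\mcl S)+L\eta+\frac{L^3+2Lw}N\Big)\nonumber\\
&\qquad\times\Big(1+\frac{3L}N\Big)\frac{N+Lw}{N-1}.\label{eq:final}
\end{align}
Recall that $g(\mcl S)\le L$. If $N\ge L^3w$, the right side is at most $g(\mcl S)+O(LN^{-c_1}+L^3w/N)$, with an absolute implied constant.

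Take $N$ to be the least power of $4$ that is at least
\[
\big(2Lw\log(2q)\log(2/\delta)/\epsilon\big)^{c_2},
\]
where $c_2$ is a large absolute constant. Then the right side of \eqref{eq:final} is less than $g(\mcl S)+\epsilon$. Moreover $n\le N^6\log Q$ and $Q\le qLN(N^2+w)$. So $n$ is polynomial as stated, and \eqref{eq:good} gives $\Pr[\mcl G]\ge1-\delta$.
\end{proof}

By \eqref{eq:converse}, condition \eqref{eq:main} is optimal up to the slack, even among codes designed for one source law and one network. The code is rateless: a client may keep listening until its decoder succeeds. The theorem is consistent with the failure of separation~\cite{RJCE}. The source encoders and the network code are designed separately, but they are decoded together.

\section{Deterministic Scheme for the\\ Multiple Client Case}

By Theorem~\ref{th:one}, it remains to find a linear network code in which, for every client and every set of sources, the rank is close to the maximum flow. A random code over a large field has this property. We show that a fixed local rule has it too.

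\subsection{Code Construction for the Links}

Consider an acyclic multigraph whose links each carry $K$ symbols of $\F_q$. Each source node also has \emph{input links}, which have no tail and carry the symbols that the node injects. All links, including the input links, have distinct labels in $\{0,\ldots,E-1\}$. Assume $K>E^2$ and $q>EK$, and let $\omega$ generate $\F_q^*$. Assign to link $e$ the points
\[
\Gamma_e=(\omega^{eK+u}:0\le u<K).
\]
All these points are distinct.

The rule is as follows. A node $v$ with $d_v$ incoming links finds the polynomial $P_v$ of degree less than $d_vK$ whose values on $\Gamma_e$ are the symbols received on $e$, for every incoming link $e$. If $d_v=0$, then $P_v=0$. On each outgoing link $e$ it sends the values of $P_v$ on $\Gamma_e$. This rule is linear.

\begin{lemma}\label{lm:relay}
Suppose that there are $h$ link-disjoint paths that start with input links of the nodes $m_i$, $i\in\mcl S$, and end at the client $t$. Then the transfer matrices to $t$ satisfy
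\[
\rank[\mbf M_i:i\in\mcl S]\ge h(K-E^2).
\]
\end{lemma}
\begin{proof}
Let $I$ be the set of the first links of the paths. Consider inputs that are zero outside $I$ and whose first $E^2$ symbols are zero on each link of $I$. They form a space of dimension $h(K-E^2)$. We show that the transfer map is injective on it. Suppose instead that such an input is nonzero on some $e_0\in I$, while $P_t=0$.

Scan the nodes in topological order. Select a node when its polynomial is outside the span of all earlier ones. Let $v_1,\ldots,v_d$ be the selected nodes, and put $d^*=\sum_ad_{v_a}$. Then $1\le d\le d^*\le E$. By Lemma~\ref{lm:wr},
\[
W(x)=\det[P_{v_a}(\omega^cx)]_{1\le a\le d,\,0\le c<d}
\]
is nonzero. Its degree is less than $d^*K$.

Call a link $e\notin I$ \emph{active} if some nonzero polynomial in the span of the $P_v$ vanishes on $\Gamma_e$. In that case $W$ vanishes at the first $K-d+1$ points of $\Gamma_e$. A link $(u,v)$ with $P_u\ne P_v$ is active, because $P_u$ and $P_v$ agree on its points.

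Every link outside $I$ that enters a selected node $v$ is active. If it is an input link, then $P_v$ itself vanishes on its points. If it has a tail $u$, then $P_u\ne P_v$ by the selection rule.

Next, take a link of $I$ that enters a selected node. Its path starts at a nonzero polynomial and ends at $P_t=0$. So the path contains a link $(u,v)$ with $P_u\ne0$ and $P_v=0$. This link is active and does not enter a selected node. Different paths give different links. Hence there are at least $d^*$ active links.

Finally, the polynomial at the head of $e_0$ is nonzero and vanishes at the first $E^2$ points of $\Gamma_{e_0}$. This gives $E^2-d+1$ further roots of $W$. The number of distinct roots is thus at least
\[
d^*K+E^2-(d^*+1)(d-1)>d^*K,
\]
a contradiction.
\end{proof}

\subsection{Attaining the Minimum Cost}

\begin{theorem}\label{th:two}
Let $l,b,D\ge1$ and $\epsilon,\delta\in(0,1)$. There are a block length $n\le\mathrm{poly}(l,b,D,1/\epsilon,\log(1/\delta))$ and a deterministic scheme with the following properties. Let $G$ be any directed acyclic graph whose links have distinct labels in $[D]$, and let $(R_e)$ be any nonnegative rational rates.
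\begin{enumerate}
\item The map applied at a node depends only on $l,b,D,\epsilon,\delta$, on its source index if it has one, and on the labels and rates of its links.
\item Link $e$ carries at most $n(R_e+\epsilon)$ bits.
\item For every law $P$, a client that satisfies \eqref{eq:cut} and has an oracle for $P$ recovers $X_1^n,\ldots,X_l^n$ outside an event of probability at most $\delta$. This event does not depend on $G$ or on the rates, and the client need not know the rest of $G$.
\end{enumerate}
All running times are polynomial in $n$ and in the lengths of the rates and of the oracle's answers.
\end{theorem}
\begin{proof}
Since $g\le L$, replacing $R_e$ by $\min\{R_e,L\}$ preserves \eqref{eq:cut}. So assume $R_e\le L$. Put
\[
\mu=\lceil3/\epsilon\rceil,\quad z=\mu L+1,\quad E=(D+l)z,\quad K=2zE^2 .
\]
Let $q$ be the least power of $2$ above $EK$. Split link $e$ into $\lceil\mu R_e\rceil+1\le z$ parallel links, and give each source node $z$ input links. Label each new link by its original label or source index, together with its copy number. This uses at most $E$ labels. The rule above now defines a linear network of width $w=zK$ for each client.

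Fix a client that satisfies \eqref{eq:cut}, and a set $\mcl S$ with $g(\mcl S)>0$. We bound the maximum flow from the input links of $\mcl S$ to the client. A cut is given by a set $\mcl W\subseteq\mcl V\setminus\{t\}$. If $\mcl W$ omits some $m_i$ with $i\in\mcl S$, the cut contains the $z\ge\mu g(\mcl S)+1$ input links of that node. Otherwise, by \eqref{eq:cut} and the monotonicity of $g$, the links in $\Delta^+\mcl W$ have total rate at least $g(\mcl S)>0$. They are therefore split into at least $\mu g(\mcl S)+1$ links. By Menger's theorem and Lemma~\ref{lm:relay},
\begin{align*}
\rho(\mcl S)&\ge(\mu g(\mcl S)+1)\Big(1-\frac1{2z}\Big)K\log q\\
&\ge\Big(g(\mcl S)+\frac1{2\mu}\Big)\mu K\log q .
\end{align*}

Put $A=z(lw+1)K\log q$. Apply Theorem~\ref{th:one} with slack $1/(\mu A)\le1/(2\mu)$. Its block length $n$ is polynomial in the stated parameters and is at least $\mu A$. With $T=\lceil n/(\mu K\log q)\rceil$, condition \eqref{eq:main} holds.

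Before these $T$ uses, spend $lw$ uses in which the sources inject the standard basis vectors, one source and one vector at a time. This reveals the transfer matrices to every client. Part~3 now follows from Theorem~\ref{th:one}, and part~1 holds by construction. The number of bits on link $e$ is
\begin{align*}
(\lceil\mu R_e\rceil+1)(T+lw)K\log q&\le n\Big(R_e+\frac2\mu\Big)+A\\
&\le n\Big(R_e+\frac3\mu\Big),
\end{align*}
which proves part~2.
\end{proof}

To apply the theorem to minimum cost multicast, take rates that satisfy \eqref{eq:cut} for all clients and respect the capacities, such as those computed by the methods of~\cite{Ram,MPRGR}. The scheme exceeds their cost by at most $\epsilon\sum_e\alpha_e$, and exceeds no capacity by more than $\epsilon$. If the clients have no side information, they all succeed on one event of probability at least $1-\delta$. Since this event does not depend on the graph, links may even be deleted before transmission by an adversary who knows the data. Every client that still satisfies \eqref{eq:cut} decodes.

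\section{Conclusion}

We have shown that multicast of arbitrarily correlated discrete memoryless sources can be carried out within $\epsilon$ of the cut-set bound by deterministic polynomial-time algorithms, provided that each client can evaluate conditional probabilities of the source law. One family of source encoders serves all source laws and all linear network codes of given dimensions over a given field. On acyclic graphs, a fixed interpolation rule can replace the random network code. The degrees of our polynomial bounds are large, and we have not tried to reduce them. It remains open whether efficient decoding is possible at block lengths of order $1/\epsilon^2$, which suffice for random codes.

\end{document}
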